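# A Square-Root Law for Nonsubmodular Maximization under Disjoint Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximization of a monotone set function whose ground set is split into disjoint groups, each with its own cost constraint. Ye, Liu, Chi and Gupta gave a guarantee for this problem proportional to $(1-\alpha)\kappa$, where $\alpha$ is the curvature and $\kappa$ is the diminishing return ratio of the objective. We determine how far this factor can be improved by randomized algorithms with polynomially many value queries. Fix a lower bound in $(0,1)$ on the submodularity ratio of the objective, and an upper bound below $1$ on the extended curvature of the costs. The optimal ratio is then $t^{1/2+o(1)}$ as $t=\max\{\kappa,1-\alpha\}\to0$. It is $\Theta(\sqrt{1-\alpha})$ when $1-\alpha\ge\kappa$, and $\sqrt\kappa\,e^{-\Theta(\sqrt{\ln(1/\kappa)})}$ when the curvature is unrestricted. The impossibility results are unconditional and hold for modular costs.

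## 1 Introduction

Let a ground set $S$ of size $N$ be partitioned into groups $S_1,\dots,S_n$. Given monotone nondecreasing functions $f:2^S\to\mathbb R_{\ge0}$ and $h_i:2^{S_i}\to\mathbb R_{\ge0}$, and budgets $H_i$, we consider

$$\max_{A\subseteq S} f(A)\quad\text{s.t.}\quad h_i(A\cap S_i)\le H_i\ \text{ for all } i\in[n].\tag{P1}$$

No function is assumed to be submodular, and $n$ is part of the input. Sensor scheduling with one budget per time step has this form. Ye, Liu, Chi and Gupta [1, Theorem 1] give a parallel greedy algorithm for (P1) with the guarantee

$$\tfrac12(1-\alpha_f)\,\kappa_f\,\min\{1,\tilde\gamma_f\}\,\min_i\big(1-e^{-(1-\tilde\alpha_i)\gamma_f}\big).\tag{1}$$

Here $\gamma_f$, $\kappa_f$ and $\alpha_f$ are the submodularity ratio, diminishing return (DR) ratio and curvature of $f$. The number $\tilde\alpha_i$ is the extended curvature of $h_i$, and $\tilde\gamma_f$ depends on the run. The factor $(1-\alpha_f)\kappa_f$ is lost when the solutions for the separate groups are merged. We ask how much of this loss is inherent in (P1).

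Under simpler constraints, a bound on $\gamma_f$ suffices. For a cardinality constraint the optimal ratio is $1-e^{-\gamma_f}$ [2,3]. For a matroid, $(1+1/\gamma_f)^{-2}$ is achievable [4], with refinements in [5,6], although the standard greedy algorithm has no constant guarantee [7,8]. Other works treat various constraints through the DR ratio or the curvature [9–13]. We know of no earlier guarantee for (P1) that is better than linear in $\max\{\kappa_f,1-\alpha_f\}$.

Our contributions concern fixed bounds $\gamma_f\ge\gamma$ and $1-\tilde\alpha_i\ge\beta$, where $0<\gamma<1$ and $\beta>0$.

- First, we give an algorithm with ratio $\Omega(\sqrt{1-\alpha_f})$ that needs no bound on the DR ratio.
- Second, we give an algorithm with ratio $\sqrt{\kappa_f}\,e^{-O(\sqrt{\ln(1/\kappa_f)})}$, as $\kappa_f\to0$, that needs no bound on the curvature.
- Third, we prove matching bounds in the value oracle model. In particular, the subpolynomial factor is necessary when the curvature is unrestricted.

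Thus the product of the two parameters in (1) can be replaced by the larger one raised to the power $1/2+o(1)$, and this exponent is optimal.

**Notation.** We write $f(B\mid A)=f(A\cup B)-f(A)$ and omit braces around singletons. An optimal solution is denoted by $O$, and $\mathrm{OPT}=f(O)$. A *$\theta$-sample* of a set contains each of its elements independently with probability $\theta$. For $x\in\mathbb R_{\ge0}^S$, the random set $\Pi(x)$ contains each $v$ independently with probability $1-e^{-x_v}$. Equivalently, it is the support of a Poisson process of intensity $x$. Finally, $a^+=\max\{a,0\}$. Symbols introduced in an appendix are local to it.

## 2 Preliminaries

We use the parameters of [1]; see also [2,9,10].

**Definition 1.** A monotone function $g$ has *submodularity ratio* at least $\gamma$ if
$$\sum_{v\in B}g(v\mid A)\ge\gamma\, g(B\mid A)\quad\text{for all }A,B.\tag{2}$$
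It has *DR ratio* at least $\kappa$ if $g(v\mid A)\ge\kappa\, g(v\mid B)$ whenever $A\subseteq B$ and $v\notin B$.

**Definition 2.** A monotone function $g$ has *curvature* at most $1-c$ if $g(v\mid B)\ge c\, g(v\mid A)$ whenever $A\subseteq B$ and $v\notin B$. It has *extended curvature* at most $1-c$ if this inequality holds for all $A,B$ that do not contain $v$.

Adding elements one at a time shows that the DR inequality also holds with a set in place of $v$. Extended curvature at most $1-c$ implies both curvature at most $1-c$ and DR ratio at least $c$.

**Definition 3.** Fix $\gamma\in(0,1)$ and $\beta\in(0,1]$. For $\kappa,c\in[0,1]$, let $\mathcal I(\kappa,c)$ be the class of instances of (P1) satisfying Assumption 1 below in which:

- $f$ has submodularity ratio at least $\gamma$, DR ratio at least $\kappa$, and curvature at most $1-c$;
- every $h_i$ has extended curvature at most $1-\beta$.

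Let $\rho(\kappa,c)$ be the supremum of the ratios that can be guaranteed in expectation on $\mathcal I(\kappa,c)$ with $\mathrm{poly}(N)$ value queries. Algorithms know $\gamma,\beta,\kappa,c$ and may query infeasible sets, but must return a feasible set.

## 3 Approximation Algorithms

The following assumption is also made in [1].

**Assumption 1.** We have $f(\emptyset)=h_i(\emptyset)=0$, and $h_i(v)>0$ for all $v\in S_i$.

We delete infeasible singletons and empty groups, and scale so that $H_i=1$. For $v\in S_i$ put $w(v)=h_i(v)$. Write $w(A)=\sum_{v\in A}w(v)$ and $w_i(x)=\sum_{v\in S_i}w(v)x_v$. Definition 2 gives

$$\beta\, w(v)\le h_i(v\mid A)\le w(v)/\beta\qquad(A\subseteq S_i,\ v\in S_i\setminus A).\tag{3}$$

Both algorithms use two lemmas. The first is a variant of [4, Lemma 2.3].

**Lemma 1.** If $R$ is a $\theta$-sample of $B$, then $\mathbb Ef(A\cup R)\ge(1-\gamma\theta)f(A)+\gamma\theta f(A\cup B)$.

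*Proof.* Let $g(\theta)=f(A\cup B)-\mathbb Ef(A\cup R)$. By (2),
$$-(1-\theta)g'(\theta)=\mathbb E\sum_{v\in B}f(v\mid A\cup R)\ge\gamma g(\theta).$$
Hence $g(\theta)\le(1-\theta)^\gamma g(0)\le(1-\gamma\theta)g(0)$. ∎

The second lemma combines the slots of Shmoys and Tardos [14] with an analysis in the style of [4].

**Lemma 2 (rounding).** Given $x\in[0,1]^S$, one can sample, without querying $f$, disjoint sets $X_i,Z_i\subseteq S_i\cap\operatorname{supp}(x)$ with $w(X_i)\le w_i(x)$ and $|Z_i|\le1$ such that, for every fixed $A$,
$$\mathbb Ef\Big(A\cup\bigcup_i(X_i\cup Z_i)\Big)\ge\frac{\gamma^2}{18}\,\mathbb Ef(A\cup\Pi(x)).$$

*Proof.* Sort each group by nonincreasing weight. Cut its $x$-mass into consecutive slots of mass $1$, the last possibly smaller. Let $x^s$ be the part of $x$ in slot $s$. During the time interval $[0,1/2]$, let $v$ arrive in slot $s$ at Poisson rate $x^s_v$, and keep only the first arrival of each slot. The first slot of group $i$ supplies $Z_i$, and the remaining kept elements form $X_i$. An element of slot $s+1$ weighs at most $w_i(x^s)$, so $w(X_i)\le w_i(x)$.

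Let $F=\mathbb Ef(A\cup\Pi(x))$, let $R_t$ be the set kept by time $t$, and let $g(t)=\mathbb Ef(A\cup R_t)$. Let $U_t$ be the union of fresh copies of $\Pi(x^s)$ over the slots still empty at time $t$. By (2),
$$g'(t)=\mathbb E\sum_{s\text{ empty}}\sum_vx_v^sf(v\mid A\cup R_t)\ge\gamma\big(\mathbb Ef(A\cup U_t)-g(t)\big).$$

The slots are empty independently, each with probability at least $1/2$. For $0<m\le1$ and $k\ge1$,
$$\frac{\Pr[\mathrm{Poi}(m/6)=k]}{\Pr[\mathrm{Poi}(m)=k]}\le \frac e6<\frac12.$$
Coupling slot by slot, we can therefore make $U_t$ contain $\Pi(x/6)$. In turn, $\Pi(x/6)$ can be made to contain a $\frac16$-sample of $\Pi(x)$. Lemma 1 gives $\mathbb Ef(A\cup U_t)\ge\gamma F/6$. Since $g$ is nonnegative and nondecreasing, $g(\frac12)\ge\frac\gamma2\big(\frac{\gamma F}6-g(\frac12)\big)$, which proves the bound. ∎

The algorithms take $T=4N$ continuous greedy steps [15], which use expected marginal values. Every marginal is at most $f(S)\le N\cdot\mathrm{OPT}/\gamma$. By Hoeffding's inequality, $\mathrm{poly}(N/\xi)$ samples estimate all of them within $\xi\,\mathrm{OPT}/N$ with probability $1-\xi$. This changes the final bounds by $O(\xi)\mathrm{OPT}$. The proofs therefore use exact expectations and establish twice the stated guarantees.

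### 3.1 An Algorithm for Bounded Curvature

Algorithm 1 first finds a set that is feasible except for one element per group. It then chooses, in each group, between that element and the rest.

> **Algorithm 1 (random sweep).**
> 1. Start with $x=0$ and repeat $T$ times: choose $y\in[0,1]^S$ maximizing $\sum_vy_v\,\mathbb Ef(v\mid\Pi(x))$ subject to $w_i(y)\le\beta$ for all $i$, and add $y/T$ to $x$.
> 2. Round $x$ to sets $X_i,Z_i$ by Lemma 2.
> 3. Order the groups uniformly at random. For $k=0,\dots,n$, evaluate the set that uses $Z_i$ in the first $k$ groups and $X_i$ in the others. Return the best of these sets.

**Theorem 1.** For fixed $c>0$, Algorithm 1 runs in polynomial time on $\mathcal I(0,c)$ and returns a feasible set of expected value at least
$$\frac{\gamma^6\beta^2}{1500}\sqrt c\cdot\mathrm{OPT}.$$

The proof is in Appendix A. Its idea is to use $Z_i$ in a $\delta$ fraction of the groups. Either this yields a $\delta$ fraction of the value, or the sets $X_i$ of emptied groups have marginals of relative size $1/\delta$. In the second case, curvature preserves a $c$ fraction of these marginals, which yields value $c/\delta$. The two cases balance at $\delta\approx\sqrt c$.

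### 3.2 An Algorithm for Bounded DR Ratio

For $\kappa>0$ define
$$p=\lceil4/\beta^2\rceil,\quad d=\sqrt\kappa/2,\quad K=\big\lceil\sqrt{\log_2(1/d)}\,\big\rceil,\quad\Lambda=2^K,\quad J=\Lambda^K\ge1/d.$$
Call $v$ *light* if $w(v)\le\beta/4$, and *heavy* otherwise. Algorithm 2 reserves a set $D$ of groups for heavy elements.

> **Algorithm 2 (reserved groups).** Run Steps 1–4 once with $D=\emptyset$ and once with $D$ a $d$-sample of $[n]$. Return the better set.
>
> 1. For $i=1,\dots,n$, let $B_i=\bigcup_{j<i,\,j\notin D}C_j$. Build a sequence $C_i$ by repeatedly appending a light $v\in S_i\setminus C_i$ that maximizes $f(v\mid B_i\cup C_i)/w(v)$. Stop when $w(C_i)>\beta/4$ or no light element remains. Put $g_i=f(C_i\mid B_i)$. At the end put $B=\bigcup_{i\notin D}C_i$.
> 2. For $0\le k<J$, let $P_i^k$ be the shortest prefix of $C_i$ with $f(P_i^k\mid B_i)\ge kg_i/J$. The *options* of $i\in D$ are $\emptyset$ and all feasible sets $P_i^k\cup\{v\}$ with $v\in S_i$ heavy.
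> 3. Start with $x^0=0$. For $t=0,\dots,T-1$, use the random set $A_t$ defined below to make two choices.
>    - For each $i\in D$, choose an option $Y_{i,t+1}$ maximizing $\mathbb Ef(Y_{i,t+1}\mid A_t\setminus S_i)$.
>    - Choose $y\in[0,1]^S$, supported on the light elements of groups outside $D$, that maximizes $\sum_vy_v\,\mathbb Ef(v\mid A_t)$ subject to $w_i(y)\le\beta/4$ for all $i$. Put $x^{t+1}=x^t+y/T$.
> 4. Output a draw of $A_T$ with $a=0$ and with $\Pi(x^T)$ replaced by the rounding of $x^T$ from Lemma 2.

To draw $A_t$, first draw $a$ uniformly from $[0,1/5]$. Take $B\cup\Pi(x^t)$, and let each $i\in D$, independently given $a$, contribute exactly one of the following sets:

- $Y_{i,s}$, with probability $1/(5T)$ for each $1\le s\le t$;
- the *probe* $P_i^k$, with probability $1/(5J)$ for each $k$;
- the *full sequence* $C_i$, with probability $2/5-a$;
- $\emptyset$, with the remaining probability, which is at least $1/5$.

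**Theorem 2.** For fixed $\kappa>0$, Algorithm 2 runs in polynomial time on $\mathcal I(\kappa,0)$ and returns a feasible set of expected value at least
$$\frac{\gamma^2}{225}\Big(\frac{\gamma}{2p}\Big)^{K+2}\sqrt\kappa\cdot\mathrm{OPT}.$$

The proof is in Appendix B. Unless light elements alone already suffice, the right prefixes and heavy elements in the reserved groups are worth $\Omega(\sqrt\kappa)\mathrm{OPT}$. However, the probes place the right prefix in only about a $1/J$ fraction of these groups. We show that the gain remains detectable at this small density. Each reduction of the density by a factor $\Lambda$ costs a constant factor in gain per group, and $K$ reductions suffice.

## 4 Limits of Approximation

### 4.1 Hard Instances

**Theorem 3.** Fix $\gamma\in(0,1)$ and $\varepsilon\in(0,1]$. There are $a>0$ and arbitrarily large $N$ with the following property. Every randomized algorithm making at most $e^{aN}$ queries has expected ratio at most $30\sqrt\varepsilon$ on some instance of size $N$ with modular costs, submodularity ratio at least $\gamma$, and extended curvature of $f$ at most $1-\varepsilon$.

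In these instances (Appendix C), each group offers one expensive element or many cheap ones. The objective is a smoothed minimum of modular functions, and it hides which groups should make which choice.

**Theorem 4.** Fix $\gamma\in(0,1)$, and let $\kappa>0$ be sufficiently small in terms of $\gamma$. There are $a>0$ and arbitrarily large $N$ with the following property. Every randomized algorithm making at most $e^{N^a}$ queries has expected ratio at most
$$170\sqrt\kappa\,\exp\Big(-\tfrac1{10}\sqrt{\ln(1/\gamma)\ln(1/\kappa)}\Big)$$
on some instance of size $N$ with modular costs, submodularity ratio at least $\gamma$, and DR ratio at least $\kappa$.

Here (Appendix D), each group also hides the right division of its budget. The reward for dividing correctly grows slowly with the fraction of groups that do so, mirroring the analysis of Algorithm 2.

**Corollary 1.** Fix $\gamma\in(0,1)$ and $\beta\in(0,1]$. With implied constants depending only on $\gamma$ and $\beta$:

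1. If $c\ge\kappa$ and $c>0$, then $\rho(\kappa,c)=\Theta(\sqrt c)$.
2. As $\kappa\to0$, we have $\rho(\kappa,0)=\sqrt\kappa\,e^{-\Theta(\sqrt{\ln(1/\kappa)})}$.
3. As $t=\max\{\kappa,c\}\to0$, we have $\rho(\kappa,c)=t^{1/2+o(1)}$.

*Proof.* Modular costs have extended curvature $0$. Hence Theorem 3 with $\varepsilon=t$ gives $\rho(\kappa,c)\le30\sqrt t$, and Theorem 4 bounds $\rho(\kappa,0)$. Theorems 1 and 2 give the opposite inequalities. ∎

### 4.2 Comparisons to Existing Results

First, suppose that $f$ has extended curvature at most $1-\varepsilon$. Then (1) certifies a ratio of order at most $\varepsilon^2$, while the optimal order is $\sqrt\varepsilon$. If only one of $\kappa_f$ and $1-\alpha_f$ is positive, then (1) vanishes but one of our algorithms still applies. On the other hand, our algorithms are randomized, do not treat the groups independently, and have a worse dependence on $\gamma$ and $\beta$. The improvement is for fixed $\gamma,\beta$ and small $\kappa,c$.

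Second, fixing $\gamma$ is essential. Harshaw et al. [3, Theorem 12] show that a DR ratio of $\kappa$ alone permits no ratio above $1-e^{-\kappa}$, even for one cardinality constraint.

Third, with unit costs (P1) is a partition matroid problem, and [4] gives a constant ratio for all $\kappa$ and $c$. The instances of Theorem 3 show that two distinct costs already rule this out.

Finally, our constructions use ingredients that appear elsewhere. Concave functions of counts are used in [8], and logarithms of counts in [7], to defeat the greedy algorithm on matroids. Our bounds apply to all algorithms. Hiding a random solution from value queries is standard (see, e.g., [16]), and the smoothing in Appendix C is that of [17].

## 5 An Application Setting

A fixed submodularity ratio arises naturally in the Kalman filter scheduling problem of [1], where $S_i$ holds the sensors available at one time step. Stack the states into a vector with prior covariance $\Sigma\succ0$, and let $E$ be the coordinate projection onto the terminal state. Let $b_v$ be the noise-normalized measurement vector of sensor $v$. With $\Sigma_x=(\Sigma^{-1}+\sum_vx_vb_vb_v^\top)^{-1}$, the objective is $\operatorname{Tr}(E(\Sigma-\Sigma_x))$ at $x=\mathbf 1_A$.

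This expression is concave in $x$. By the Sherman–Morrison formula, the marginal of $v\notin A$ is its partial derivative divided by $1+b_v^\top\Sigma_xb_v$. Hence $\gamma_f\ge1/(1+\max_vb_v^\top\Sigma b_v)$, as is known for static experimental design [3]. A bound on the signal-to-noise ratio of single sensors therefore fixes $\gamma$, however many sensors there are. For costs of bounded extended curvature, Theorems 1 and 2 then apply with any positive lower bound on $1-\alpha_f$ or $\kappa_f$. We do not claim that Theorems 3 and 4 hold for this particular objective.

## 6 Conclusion

For fixed $\gamma<1$ and $\beta>0$, the factor $(1-\alpha_f)\kappa_f$ in (1) can be improved to $\max\{1-\alpha_f,\kappa_f\}^{1/2+o(1)}$, and polynomially many value queries cannot give a better exponent. The two parameters are not interchangeable, since the DR ratio alone forces an additional subpolynomial loss. We have not determined the subpolynomial factor when $0<c<\kappa$, or the best dependence on $\gamma$ and $\beta$.

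## References

[1] L. Ye, Z.-W. Liu, M. Chi, V. Gupta. Maximization of nonsubmodular functions under multiple constraints with applications. arXiv:2305.04254, 2023.

[2] A. Das, D. Kempe. Approximate submodularity and its applications. *JMLR* 19, 2018.

[3] C. Harshaw, M. Feldman, J. Ward, A. Karbasi. Submodular maximization beyond non-negativity. *ICML*, 2019. arXiv:1904.09354.

[4] L. Chen, M. Feldman, A. Karbasi. Weakly submodular maximization beyond cardinality constraints. *ICML*, 2018. arXiv:1707.04347.

[5] T. Thiery, J. Ward. Two-sided weak submodularity for matroid constrained optimization and regression. *COLT*, 2022.

[6] S. Fu, Y. Qiao, D. Tao, Z. Wan, Q. Zhang. Poisson exchange beyond submodularity. arXiv:2609.24569, 2026.

[7] M. Feldman, J. Ward. On maximizing a weakly submodular function over a matroid constraint via the greedy algorithm. arXiv:2609.05008, 2026.

[8] Q. Zhang, S. Fu, S. Chen, C. Qian, D. Tao. When weak submodularity meets matroids: how does standard greedy behave? arXiv:2610.26967, 2026.

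[9] A. A. Bian, J. M. Buhmann, A. Krause, S. Tschiatschek. Guarantees for greedy maximization of non-submodular functions with applications. *ICML*, 2017.

[10] A. Kuhnle, J. D. Smith, V. G. Crawford, M. T. Thai. Fast maximization of non-submodular, monotonic functions on the integer lattice. *ICML*, 2018.

[11] S. Gong, Q. Nong, T. Sun, Q. Fang, D.-Z. Du, X. Shao. Maximize a monotone function with a generic submodularity ratio. *Theor. Comput. Sci.* 853, 2021.

[12] C. Lu, W. Yang, R. Yang, S. Gao. Maximizing a non-decreasing non-submodular function subject to various types of constraints. *J. Global Optim.* 83, 2022.

[13] L. N. Nguyen, M. T. Thai. Efficient algorithms for monotone non-submodular maximization with partition matroid constraint. arXiv:2204.13832, 2022.

[14] D. B. Shmoys, É. Tardos. An approximation algorithm for the generalized assignment problem. *Math. Program.* 62, 1993.

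[15] G. Calinescu, C. Chekuri, M. Pál, J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.* 40, 2011.

[16] J. Vondrák. Symmetry and approximability of submodular maximization problems. *SIAM J. Comput.* 42, 2013.

[17] Yu. Nesterov. Smooth minimization of non-smooth functions. *Math. Program.* 103, 2005.

[18] M. Feldman, C. Harshaw, A. Karbasi. Greed is good: near-optimal submodular maximization via greedy optimization. *COLT*, 2017.

## A Proof of Theorem 1

**Lemma 3.** Fix the sets $X_i,Z_i$, and let $Z$ be the union of all of them. Step 3 of Algorithm 1 has expected value at least $\frac2{27}\gamma^3\sqrt c\,f(Z)$.

*Proof.* A group in *state* $(b,s)\in\{0,1\}\times[0,1]$ contributes an $s$-sample of $X_i$, together with $Z_i$ if $b=1$. Given a distribution $\mu$ on states, draw the states of the groups independently from $\mu$, and let $R$ be the resulting set. Define
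$$F(\mu)=\mathbb Ef(R),\quad M(\mu)=\sum_i\mathbb Ef(Z_i\mid R\setminus S_i),\quad L(\mu)=\sum_i\sum_{v\in X_i}\mathbb Ef(v\mid R\setminus S_i).$$
We use two facts.

**(a)** Moving mass $\tau$ of $\mu$ from $(0,0)$ to $(b,s)$ raises $F$ by at most $\frac\tau\gamma\big(bM(\mu)+sL(\mu)\big)$. Indeed, group $i$ is moved with probability $\tau$, independently of $R\setminus S_i$, and in that event $R=R\setminus S_i$. Now apply (2), using $|Z_i|\le1$.

**(b)** Moving mass $\tau$ of $\mu$ from $(0,s)$ to $(0,s')$, where $s'\ge s$, raises $F$ by at least $c\tau(s'-s)L(\mu)$. Indeed, each $v\in X_i$ is new with probability $\tau(s'-s)$, independently of $R\setminus S_i$. When the new elements are added one at a time, $v$ contributes at least $cf(v\mid R\setminus S_i)$.

Write $[b,s]$ for a point mass, and let $V=\max_{a\in[0,1]}F\big(a[1,0]+(1-a)[0,1]\big)$. Taking a binomially distributed $k$ in Step 3 shows that its expected value is at least $V$. By monotonicity, $F(\mu)\le V$ whenever $\mu$ is supported on $(1,0)$ and states of the form $(0,s)$.

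Put $\delta=\sqrt c/4$, and for $0\le a\le\delta$ let
$$\mu_a=a[1,0]+(2\delta-a)[0,0]+(1-2\delta)[0,\tfrac12].$$
Applying (b) with $s=\frac12$ and $s'=1$ gives $L(\mu_a)\le4V/c$. Since $\frac{d}{da}F(\mu_a)=M(\mu_a)$, some $a$ satisfies $M(\mu_a)\le V/\delta$. For this $a$, move mass $\delta$ from $(0,0)$ to $(1,\delta)$. By (a), the resulting value is at most
$$V+\frac1\gamma\Big(V+\frac{4\delta^2V}c\Big)\le U:=\frac{9V}{4\gamma}.$$
By monotonicity, $F(\nu_s)\le U$ for all $s\le\frac12$, where
$$\nu_s=\delta[0,0]+\delta[1,\delta]+(1-2\delta)[0,s].$$

Applying (b) between $\nu_\delta$ and $\nu_{1/2}$ gives $U\ge cL(\nu_\delta)/8=2\delta^2L(\nu_\delta)$. Finally, move the mass of $\nu_\delta$ at $(0,0)$ to $(0,\delta)$. The result describes a $\delta$-sample of $Z$. Lemma 1 and (a) give
$$\gamma\delta f(Z)\le U+\frac{\delta^2L(\nu_\delta)}\gamma\le\frac{3U}{2\gamma}=\frac{27V}{8\gamma^2}.\qquad∎$$

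*Proof of Theorem 1.* Each $Z_i$ is feasible. So is each $X_i$, by (3) and $w(X_i)\le\beta$.

By (3), $w(O\cap S_i)\le1/\beta$, so $\beta^2\mathbf 1_O$ is a candidate for $y$. Let $F(x)=\mathbb Ef(\Pi(x))$. Counting only the event that a Poisson process of intensity $y/T$ has exactly one point, we obtain
$$F(x+y/T)-F(x)\ge\frac{e^{-N/T}}T\sum_vy_v\,\mathbb Ef(v\mid\Pi(x))\ge\frac{\gamma\beta^2}{2T}\big(\mathrm{OPT}-F(x)\big).$$
Summing over the steps shows that the final $x$ has $F(x)\ge\gamma\beta^2\mathrm{OPT}/3$. Lemmas 2 and 3 now give the ratio $\gamma^6\beta^2\sqrt c/729$. ∎

## B Proof of Theorem 2

Each $C_i$ weighs at most $\beta/2$. A group outside $D$ therefore receives weight at most $\beta/2+\beta/4+\beta/4=\beta$. A group in $D$ receives an option or a prefix of $C_i$. By (3), the output is feasible.

Let $O_i^h$ and $O_i^l$ be the heavy and light parts of $O\cap S_i$. By (3), $|O_i^h|\le p$. Let $W$ be the largest value of a set of light elements with weight at most $1/\beta$ in every group. Both $f(B)$ and $f(\bigcup_iO_i^l)$ are at most $W$.

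**Lemma 4.** For each $i$ there are prefixes $C_i'$, $C_i^*$ and $P_i^*=P_i^{k_i}$ of $C_i$, determined by $B_i$, with $C_i',P_i^*\subseteq C_i^*$ and the following properties:

1. $P_i^*\cup\{v\}$ is feasible for every $v\in O_i^h$.
2. $f(C_i^*\mid B_i\cup P_i^*)\le g_i/J$.
3. $\sum_{v\in O_i^l}f(v\mid B_i\cup C_i')\le pg_i$.

*Proof.* Let $r=1-\max_{v\in O_i^h}w(v)$, with $r=1$ if $O_i^h=\emptyset$. By (3), $w(O_i^l)\le r/\beta$. Let $C_i^*$ be the longest prefix of weight at most $\beta r/4$, and let $k_i$ be the largest $k<J$ with $P_i^k\subseteq C_i^*$. Property 1 follows from (3), and Property 2 from the maximality of $k_i$.

If $r=0$, or if $C_i^*$ contains all light elements of $S_i$, then Property 3 holds with $C_i'=C_i^*$. Otherwise $C_i^*$ is a proper prefix of $C_i$. The next longer prefix has weight above $\beta r/4$ and gain at most $g_i$. One of its greedy steps thus has gain per unit weight at most $4g_i/(\beta r)$. Let $C_i'$ be the prefix before that step. By the greedy rule, the sum in Property 3 is at most $\frac{4g_i}{\beta r}\cdot\frac r\beta\le pg_i$. ∎

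Given $D$, let $G$ be a $\frac15$-sample of $D$, and define
$$O^l=\bigcup_{i\notin D}O_i^l,\qquad O_G=B\cup O^l\cup\bigcup_{i\in G}(P_i^*\cup O_i^h),\qquad V(D)=\mathbb E_Gf(O_G).$$

**Lemma 5.** If $D$ is a $d$-sample of $[n]$, then $\mathbb EV(D)\ge\frac{\gamma d}{5p}\mathrm{OPT}-\frac{d^2}\kappa W$.

*Proof.* Generate $D$ as $G\cup G'$, where $G$ is a $\frac d5$-sample of $[n]$ and $G'$ is an independent $d'$-sample with $(1-d/5)(1-d')=1-d$. Then $d'\le d$, and $(D,G)$ has the required joint law.

Let $O^-=O\setminus\bigcup_{i\in G'}O_i^l$. Restoring the deleted sets in increasing order of $i$ gives
$$f(O)-f(O^-)\le\frac1\kappa\sum_{i\in G'}f\Big(O_i^l\,\Big|\,\bigcup_{j<i}O_j^l\Big).$$
Hence $\mathbb Ef(O^-)\ge\mathrm{OPT}-dW/\kappa$.

Put $\theta=d/(5p)$, and let $R$ be a $\theta$-sample of $O$. It meets $O_i^h$ with probability at most $d/5$. We can thus couple it with $G$, group by group, so that $R\cap O_i^h\ne\emptyset$ implies $i\in G$. We keep $(R,G)$ independent of $G'$, and the light part of $R$ independent of everything else. Lemma 1 gives
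$$\mathbb Ef(R\cap O^-)\ge\gamma\theta\,(\mathrm{OPT}-dW/\kappa).$$

We have $R\cap O^-\subseteq O_G\cup\bigcup_{i\in G}(R\cap O_i^l)$. For each $i\in G$, add to $O_G$ first $C_i^*$ and then the elements of $R\cap O_i^l$. The DR inequality and Lemma 4 yield
$$f(R\cap O^-)-f(O_G)\le\frac1\kappa\sum_{i\in G}\Big(\frac{g_i}J+\sum_{v\in R\cap O_i^l}f(v\mid B_i\cup C_i')\Big).$$
The objects $B_i$, $C_i'$ and $g_i$ depend only on the coins of earlier groups; this use of deferred coins is as in [18]. Therefore $(1-d)\sum_i\mathbb Eg_i=\mathbb Ef(B)\le W$. The right side thus has expectation at most
$$\frac d{5\kappa}\Big(\frac1J+\theta p\Big)2W\le\frac{12d^2W}{25\kappa}.$$
Since $\gamma\theta d\le d^2/5$, the lemma follows. ∎

For fixed $D$, let $M$ be the expected value of $f(A_T)$ when $a$ is set to $0$.

**Lemma 6.** We have $M\ge(\gamma/(2p))^{K+1}V(D)$. If $D=\emptyset$, then also $M\ge\gamma W/(3p)$.

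*Proof.* Let $F_t=\mathbb Ef(A_t)$. By monotonicity, the expected value of $f(A_t)$ is at most $M$ for every $t$ and every fixed $a\in[0,2/5]$.

To obtain $A_{t+1}$ from $A_t$, switch each $i\in D$ from $\emptyset$ to $Y_{i,t+1}$ on an event of probability $1/(5T)$, and add a Poisson process of intensity $y/T$. Given $a$ and all contributions, each group switches with probability at most $1/T$. Count only the events with exactly one change, and use $(1-1/T)^ne^{-N/T}\ge\frac12$. This gives
$$F_{t+1}-F_t\ge\frac1{2T}\Big(\frac15\sum_{i\in D}\mathbb Ef(Y_{i,t+1}\mid A_t\setminus S_i)+\sum_vy_v\,\mathbb Ef(v\mid A_t)\Big).\tag{4}$$

If $D=\emptyset$, then $1/p$ times the indicator of a set attaining $W$ is a candidate for $y$. Summing (4) gives $M\ge\frac\gamma{2p}(W-M)$, which proves the second claim.

For general $D$, define
$$\Gamma_t=\sum_{i\in D}\sum_{v\in O_i^h}\mathbb Ef\big(v\mid(A_t\setminus S_i)\cup P_i^*\big)+5\sum_{v\in O^l}\mathbb Ef(v\mid A_t).$$
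Each $P_i^*\cup\{v\}$ with $v\in O_i^h$ is an option, and $\mathbf 1_{O^l}/p$ is a candidate for $y$. So (4) gives $F_{t+1}-F_t\ge\Gamma_t/(10pT)$. Fix a step $t$ with $\Gamma_t\le10pM$.

For $0<\tau\le\frac15$, *mark* each $i\in D$ on an event of probability $\tau$ contained in the event that it contributes its full sequence. Do this independently across groups given $a$. Let $A^\tau$ be $A_t$ with $C_i$ replaced by $P_i^*$ in the marked groups. Let $R^\tau$ consist of the sets $O_i^h$ of the marked groups and an independent $5\tau$-sample of $O^l$. Put
$$r(\tau)=\big(\mathbb Ef(A^\tau\cup R^\tau)-F_t\big)/\tau.$$

*Largest density.* For $\tau=\frac15$, the set $A^\tau\cup R^\tau$ contains $O_G$, where $G$ is the set of marked groups. Hence
$$r(1/5)\ge5\,(V(D)-M).\tag{5}$$

*Reducing the density.* Emptying the marked groups has the same effect in law as replacing $a$ by $a+\tau$. Since $a$ is uniform on an interval of length $\frac15$, we get $\mathbb Ef(A^\tau)\ge F_t-5\tau M$.

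Take a $\theta$-sample $R'$ of $R^\tau$, where $\theta=1/(p\Lambda)$. A marked group retains a heavy element with probability at most $1/\Lambda$. Let it keep its mark on an event of conditional probability exactly $1/\Lambda$ that contains this event. Groups that lose their mark return from $P_i^*$ to $C_i\supseteq P_i^*$. Moreover, $5\tau\theta\le5\tau/\Lambda$. We thus obtain a coupling with $A^\tau\cup R'\subseteq A^{\tau/\Lambda}\cup R^{\tau/\Lambda}$. Lemma 1 gives $\frac\tau\Lambda r(\tau/\Lambda)\ge\gamma\theta\tau\, r(\tau)-5\tau M$, that is,
$$r(\tau/\Lambda)\ge\frac\gamma p\,r(\tau)-5\Lambda M.\tag{6}$$

*Smallest density.* Let $\tau=1/(5J)$. Given $a$, being marked and drawing the probe with index $k_i$ are disjoint events of the same probability $\tau$. In both, group $i$ contributes $P_i^*$ to $A^\tau$. Attaching $O_i^h$ to the second event instead of the first therefore leaves the law of $A^\tau\cup R^\tau$ unchanged. After this change, use $A^\tau\subseteq A_t$ and apply (2) at $A_t$. The expected sum of the marginals is $\tau\Gamma_t$, so
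$$r\big(1/(5J)\big)\le\Gamma_t/\gamma\le10pM/\gamma.\tag{7}$$

Apply (6) $K$ times between (5) and (7). Since $p\ge4$ and $\Lambda\ge2$,
$$5(\gamma/p)^KV(D)\le(10p/\gamma+5+7\Lambda)M\le10\,p\Lambda M/\gamma.$$
With $\Lambda=2^K$, this is the first claim. ∎

*Proof of Theorem 2.* Since $d^2/\kappa=\frac14$, Lemma 5 gives
$$\max\{\mathbb EV(D),W\}\ge\frac4{25}\cdot\frac\gamma{2p}\sqrt\kappa\,\mathrm{OPT}.$$
By Lemma 2, each run has expected value at least $\gamma^2M/18$ given $D$. Also $\gamma/(3p)\ge(\gamma/(2p))^{K+1}$. By Lemma 6, the better run has expected value at least $\frac{2\gamma^2}{225}(\gamma/(2p))^{K+2}\sqrt\kappa\,\mathrm{OPT}$. ∎

## C Proof of Theorem 3

**Lemma 7.** Fix the constraints and a function $f_0$ that is at most $U$ on feasible sets. Let $f$ be a random objective with positive optimum. Suppose that $\Pr[f(A)\ne f_0(A)]\le\pi$ for each fixed $A$, and that $\Pr[\mathrm{OPT}<1/8]\le\pi$. Then every algorithm making at most $Q$ queries has expected ratio at most $8U+(Q+2)\pi$ on some realization of $f$.

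*Proof.* Fix the coins of the algorithm and answer its queries by $f_0$. Except with probability $(Q+2)\pi$, the function $f$ agrees with $f_0$ on these queries and on the output, and $\mathrm{OPT}\ge1/8$. The run on $f$ is then the same and has ratio at most $8U$. Now average over the coins. ∎

*Proof of Theorem 3.* Put $\delta=\sqrt{2\varepsilon}$. We may assume $\delta\le1$, since otherwise the claim is trivial. Let $m=\lceil((1-\gamma)\delta^3)^{-1}\rceil$ and $n\ge m$. Each group has budget $1$, one heavy element of cost $1$, and $m$ light elements of cost $1/m$.

For a set $A$, let $z_0$ be its number of heavy elements divided by $n$. Let $z_i$ be its number of light elements in group $i$ divided by $m$. On $\mathbb R^{n+1}$ use the inner product $\langle y,z\rangle=y_0z_0+\frac1n\sum_{i\ge1}y_iz_i$ and its norm. Draw independent uniform signs $\xi_1,\dots,\xi_n$, and define
$$P_0=\{y:\ 0\le y_i\le1/\delta\ \text{for }0\le i\le n,\ \langle y,\mathbf 1\rangle=1\},\qquad P=\Big\{y\in P_0:\ \frac1n\sum_{i\ge1}\xi_iy_i\ge-\frac14\Big\}.$$
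Both sets contain $(1,0,\dots,0)$, and $\|y\|^2\le1/\delta$ on $P_0$. Put
$$\Phi(z)=\min_{y\in P}\Big(\langle y,z\rangle+\frac{\delta^2}2\|y\|^2\Big),\qquad f(A)=\Phi(z)-\Phi(0)+\delta\langle\mathbf 1,z\rangle.$$
Define $\Phi_0$ and $f_0$ in the same way from $P_0$.

*Parameters.* The function $\Phi$ is concave. Its gradient is the unique minimizer $y(z)$, which is the projection of $-z/\delta^2$ onto $P$. Every coordinate of $y(z)+\delta\mathbf 1$ lies in $[\delta,\delta+1/\delta]$. So $f$ is monotone, and any two marginals of one element have ratio at least $\delta^2/2=\varepsilon$. This bounds the extended curvature.

Projections are nonexpansive. Hence changing only $z_i$ by $t$ changes $y_i(z)$ by at most $t/\delta^2$. For $t\le1/m$ this is at most $(1-\gamma)\delta$. Each marginal is therefore at least $\gamma$ times its first-order approximation at $z$. By concavity, these approximations sum to at least the joint gain. This proves (2).

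*Optimum.* Take all light elements in the groups with $\xi_i=1$, and the heavy element in the others. With probability at least $1-e^{-n/8}$, we have $z_0\ge\frac14$. Then every $y\in P$ satisfies
$$\langle y,z\rangle\ge\frac{y_0}4+\frac{1-y_0}2-\frac18\ge\frac18.$$
Since $\Phi(0)\le\delta/2$ and $\langle\mathbf 1,z\rangle=1$, we get $\mathrm{OPT}\ge1/8$.

*Feasible values of $f_0$.* If $z_0\le\delta$, take $y=(1,0,\dots,0)$. Otherwise take $y_i=1/z_0$ on the groups with a heavy element, where feasibility forces $z_i=0$, and take all other coordinates zero. In both cases $\langle y,z\rangle\le\delta$. Also $\langle\mathbf 1,z\rangle\le1$, so $f_0(A)\le5\delta/2$.

*Indistinguishability.* For fixed $z$, the minimizer over $P_0$ does not depend on $\xi$, and it has $\sum_{i\ge1}y_i^2\le n/\delta$. By Hoeffding's inequality, it lies in $P$ except with probability $e^{-n\delta/32}$. When it does, $\Phi(z)=\Phi_0(z)$.

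Lemma 7 thus applies with $\pi=2e^{-n\delta/32}$. For $Q\le e^{n\delta/64}$ and large $n$, the ratio is at most $20\delta+o(1)\le30\sqrt\varepsilon$. Finally, $N=n(m+1)$ with $m$ constant. ∎

## D Proof of Theorem 4

**Parameters.** Put
$$\sigma=e^{-\frac15\sqrt{\ln(1/\gamma)\ln(1/\kappa)}},\quad d=\sqrt{\kappa/\sigma},\quad\lambda=\frac{\ln(1/\gamma)}{2\ln(3/\sigma)},\quad J=\Big\lceil\frac{12}\sigma\Big(\frac2\sigma\Big)^{1/\lambda}\Big\rceil,\quad\eta=\frac{2d}J.$$
As $\kappa\to0$, we have $\ln J=(\frac2{25}+o(1))\ln(1/\kappa)$. So for small $\kappa$ we may assume that $\sigma,d,\kappa\le\frac13$ and $\kappa J^2\le\sqrt{\kappa\sigma}$. These numbers stay fixed as $n\to\infty$. Let $M=\lceil n^{2/\Delta}\rceil$, where $\Delta>0$ is a small constant chosen in Lemma 9.

**Constraints.** Group $i$ has budget $1$. It contains $J$ heavy elements and $J+1$ classes $U_{i1},\dots,U_{i,J+1}$ of $M$ elements each. Put $r_j=(2M)^{j-J-1}$. The $j$th heavy element costs $1-r_j$, and each element of $U_{ij}$ costs $r_j/M$.

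The whole class $U_{i,J+1}$ is feasible, and so is the $j$th heavy element together with all of $U_{ij}$. The $j$th heavy element is incompatible with every other heavy element of the group, and with every element of $U_{ik}$ for $k>j$.

**Statistics.** For a set $A$, let $\ell_{ij}$ indicate whether $A$ contains the $j$th heavy element of group $i$. Put
$$\mu(x)=\frac{\ln(1+x)}{\ln(1+M)},\qquad u_{ij}=\mu(|A\cap U_{ij}|),\qquad q_{ij}=\prod_{k=j}^{J+1}(1-u_{ik}).$$
We also allow arbitrary values in $[0,1]$ for the variables $\ell_{ij}$ and $u_{ij}$. Note that $q_{ij}$ is nondecreasing in $j$.

Draw hidden labels $j_i\in[J]$ and bits $\xi_i\in\{0,1\}$, all independent and uniform. Write $\operatorname{av}$ for the average over $i\in[n]$. The *public* statistics are
$$s=\operatorname{av}q_{i,J+1},\qquad m=\operatorname{av}\frac1J\sum_{j=1}^Jq_{i,j+1},\qquad z=\operatorname{av}\sum_{j=1}^J\ell_{ij}(\sigma+1-q_{i,j+1}).$$
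The *hidden* statistics are
$$\hat s=\operatorname{av}2\xi_iq_{i,J+1},\quad a_1=\operatorname{av}q_{i,j_i+1},\quad a_0=\operatorname{av}q_{i,j_i},\quad b=\operatorname{av}\ell_{i,j_i}(q_{i,j_i+1}-q_{i,j_i}).$$
All seven are nonnegative. Moreover, $m\le s$ and $b\le a_1-a_0$.

**Objective.** Let $x_0=6\eta$, and define $\chi$ and $Y$ on $[0,\infty)$ by
$$\sigma+\chi(x)=\min\Big\{1+\sigma,\ \sigma\Big(\frac{\max\{x,x_0\}}{x_0}\Big)^\lambda\Big\},\qquad Y(x)=\int_0^x(1-\chi(t))\,dt.$$
The function $\chi$ is nondecreasing and vanishes on $[0,x_0]$. By the choice of $J$, it equals $1$ on $[\sigma d,\infty)$. Hence $0\le Y\le\sigma d$. Treating the seven statistics as free nonnegative variables, define
$$\zeta_1=(a_1-m-2\eta)^+,\qquad\zeta_0=(m-a_0-2\eta)^++(m-2d)^+,$$
$$\Theta=b-Y(b+\sigma\zeta_0+\sigma\zeta_1)+Y(\sigma\zeta_0)+3\sigma(3d-m)^+,$$
$$\Gamma=\big(1-\min\{s,\hat s+2\eta\}/d\big)^+,\qquad\Phi=\min\{z+\Theta,\ \Gamma\}.$$

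Let $\bar\Phi$ be the average of $\Phi$ over a uniform *shift* in $[0,\eta]^7$ of its argument. Since $\Phi$ is Lipschitz, $\bar\Phi$ has a bounded Lipschitz gradient. Put $L_k=J+4$ for $k\le J$, and $L_{J+1}=J+4+3/d$. With $\bar\Phi$ evaluated at the statistics, define
$$\Psi(\ell,u)=\bar\Phi+2\kappa\operatorname{av}\Big(2\sum_j\ell_{ij}+\sum_kL_ku_{ik}\Big),\qquad f(A)=\Psi(\ell,u)-\Psi(0,0).$$
Define $f_0$ in the same way from
$$\Phi_0=\min\{z+3\sigma(3d-m)^+,\ (1-s/d)^+\},$$
which involves only public statistics.

**Lemma 8.** The function $f$ is monotone and has DR ratio at least $\kappa$.

*Proof.* Since $Y'$ is nonincreasing with values in $[0,1]$, we have $\partial\Theta/\partial\zeta_1\in[-\sigma,0]$ and $\partial\Theta/\partial\zeta_0\in[0,\sigma]$. The dependence of $\Theta$ on $m$ through $\zeta_0$ and $\zeta_1$ therefore has slope in $[0,3\sigma]$. For $m<3d$, the last term of $\Theta$ adds slope $-3\sigma$. For $m>3d$, we have $\sigma\zeta_0\ge\sigma d$, so all these slopes vanish. Consequently, almost everywhere,
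$$0\le\Phi_b\le\Phi_z\le1,\qquad\Phi_{a_0},\Phi_{a_1},\Phi_m\in[-1,0],\qquad\Phi_s,\Phi_{\hat s}\in[-1/d,0].$$
The same bounds hold for $\bar\Phi$.

It follows that $\bar\Phi$ is nonincreasing in each $q_{ij}$. The only positive contribution is that of $q_{i,j_i+1}$ through $b$, and it is offset by the contribution through $z$. Also $\partial q_{ij}/\partial u_{ik}\in[-1,0]$, and $s,\hat s$ depend only on the variables $u_{i,J+1}$. The chain rule now gives
$$n\frac{\partial\Psi}{\partial u_{ik}}\in[2\kappa L_k,(1+2\kappa)L_k],\qquad n\frac{\partial\Psi}{\partial\ell_{ij}}\in[4\kappa,2(1+2\kappa)].\tag{8}$$
In each interval the endpoints have ratio at least $\kappa$. The increments of $\mu$ are positive and nonincreasing, so both claims follow. ∎

**Lemma 9.** For sufficiently small $\Delta$ and large $n$, the function $f$ has submodularity ratio at least $\gamma$.

*Proof.* We first show that, for fixed $u$ and $\ell\le\ell'$,
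$$\frac{\partial\Psi}{\partial\ell_{ij}}(\ell',u)\le\gamma^{-1/2}\frac{\partial\Psi}{\partial\ell_{ij}}(\ell,u).\tag{9}$$
The linear part of $\Psi$ satisfies (9), so it suffices to treat $\Phi$ for almost every fixed shift. Let $y=\sigma(\zeta_0+\zeta_1)$. Then
$$n\frac{\partial\Phi}{\partial\ell_{ij}}=\mathbf 1[z+\Theta<\Gamma]\,\big(\sigma+1-q_{i,j+1}+\omega\,\chi(b+y)\big),$$
where $\omega=\mathbf 1[j=j_i](q_{i,j+1}-q_{ij})\in[0,1]$. Passing from $\ell$ to $\ell'$ can only increase $z$ and $b$, and leaves $y$, $\omega$ and $\Gamma$ unchanged. In particular, the indicator cannot increase.

Let $b'$ be the new value of $b$. In shifted coordinates,
$$b'\le a_1-a_0+2\eta\le y/\sigma+x_0.$$
Hence $b'+y\le\frac3\sigma\max\{x_0,b+y\}$. By the definitions of $\chi$ and $\lambda$,
$$\sigma+\chi(b'+y)\le(3/\sigma)^\lambda\big(\sigma+\chi(b+y)\big)=\gamma^{-1/2}\big(\sigma+\chi(b+y)\big).$$
Multiplying by $\omega$ and adding the nonnegative constant $(1-\omega)\sigma+1-q_{i,j+1}$ proves (9).

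Next, each statistic is an average of polynomials from a fixed finite family, all affine in $\ell$. The gradient of $\bar\Phi$ is bounded and Lipschitz. So moving $u$ by at most $\Delta$ in the supremum norm changes each scaled derivative in (8) by $O(\Delta)$. Changing $\ell_{ij}$ alone changes $n\,\partial\Psi/\partial\ell_{ij}$ by $O(1/n)$. The implied constants do not depend on $n$ or $M$. All scaled derivatives are at least $4\kappa$. We can thus fix $\Delta$ so that, for large $n$, these two moves together change a derivative by a factor of at most $\gamma^{-1/2}$. For large $n$, every increment of $\mu$ is also at most $\Delta$.

Now let $A\subseteq A'$ correspond to $(\ell,u)$ and $(\ell',u')$.

*Case 1: $u'_{ik}-u_{ik}>\Delta$ for some $i,k$.* Let $x<x'$ be the two counts in $U_{ik}$. Then $x'-x\ge(n^2-1)(1+x)$, while
$$\mu(x+1)-\mu(x)\ge\frac1{2(1+x)\ln(1+M)}.$$
By (8), the marginals at $A$ of these $x'-x$ elements sum to at least $\frac{2\kappa(n^2-1)}{n\ln(1+M)}$, which tends to infinity. Also by (8), $f$ is bounded independently of $n$. So (2) holds for large $n$.

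*Case 2: $\|u'-u\|_\infty\le\Delta$.* Integrate the gradient of $\Psi$ along the segment from $(\ell,u)$ to $(\ell,u')$, and then along the segment to $(\ell',u')$.

On the first segment, a class with counts $x\le x'$ has $u'_{ik}-u_{ik}\le(x'-x)(\mu(x+1)-\mu(x))$. By the choice of $\Delta$, it contributes at most $\gamma^{-1/2}$ times the sum of the marginals at $A$ of its new elements. On the second segment, (9) and the choice of $\Delta$ show that each new heavy element contributes at most $\gamma^{-1}$ times its marginal at $A$. Summing proves (2). ∎

**Lemma 10.** For each fixed $A$, we have $\bar\Phi=\bar\Phi_0$ at the statistics of $A$, except with probability $4e^{-n\eta^2/8}$.

*Proof.* We have $\mathbb E\hat s=s$ and $\mathbb Ea_1=m$. Telescoping over the label gives $\mathbb Eb\le\mathbb E(a_1-a_0)\le s/J$. By Hoeffding's inequality, except with the stated probability,
$$\hat s\ge s-\frac\eta2,\quad a_1\le m+\frac\eta2,\quad a_0\ge m-\frac sJ-\frac\eta2,\quad b\le\frac sJ+\frac\eta2.$$
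After any shift, it follows that $\zeta_1=0$ and $\Gamma=(1-s/d)^+$. Since $Y'\le1$, also $\Theta\ge0$.

If $s>d$ before the shift, then $\Phi=\Phi_0=0$. Otherwise $m\le d$ and $s/J\le\eta/2$ before the shift. After the shift we then have $\zeta_0=0$ and $b\le2\eta\le x_0$. Hence $Y(b)=b$, and again $\Phi=\Phi_0$. ∎

*Proof of Theorem 4.* A feasible set has at most one heavy element per group, and $\ell_{ij}=1$ forces $q_{i,j+1}=q_{i,J+1}=1$. Thus $z\le\sigma s$. If $s>d$, then $\bar\Phi_0=0$; this includes the empty set. Otherwise $\bar\Phi_0\le\sigma d+\eta+9\sigma d\le11\sigma d$. The linear part of $\Psi$ is at most $4\kappa J^2+6\kappa/d$. Therefore, on feasible sets,
$$f_0(A)\le11\sigma d+4\kappa J^2+6\kappa/d\le21\sqrt{\kappa\sigma}.$$

Now take $U_{i,J+1}$ in each group with $\xi_i=1$. In every other group take the $j_i$th heavy element and $U_{i,j_i}$. This set is feasible and has $\hat s=0$. Except with probability $e^{-n/8}$, it has $b\ge\frac14$. After any shift, $\Gamma\ge1-3\eta/d\ge\frac12$ and $\Theta\ge\frac14-\sigma d\ge\frac18$. If also $\bar\Phi=\bar\Phi_0=0$ at the empty set, then $\mathrm{OPT}\ge\frac18$.

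By Lemma 10, Lemma 7 applies with $\pi=8e^{-n\eta^2/8}$. For $Q\le e^{n\eta^2/16}$ and large $n$, the expected ratio is at most $168\sqrt{\kappa\sigma}+o(1)\le170\sqrt{\kappa\sigma}$, which is the stated bound. Lemmas 8 and 9 give the required parameters, and $N=n^{O(1)}$ gives the stated number of queries. ∎
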